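\documentclass{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{example}{\medskip\noindent{\em Example:}}{\medskip}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}

\def\ra{\rightarrow}
\def\fa{\forall}
\def\la{\lambda}
\def\Nat{{\sf N}}
\def\Bool{{\sf Bool}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\enc}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title{Characterizing the datatypes of System F}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a closed type of System F a {\em datatype} if its closed terms, taken as pure $\la$-terms modulo $\beta\eta$, are in definable bijection with the natural numbers or with a finite set. We prove that a closed inhabited type is a datatype if and only if any two of its non-convertible closed terms can be told apart by a boolean-valued program. This rests on a dichotomy. A closed inhabited type either contains a copy of every closed type, or has the same inhabitants as a positive type. In the second case, its inhabitants are generated by a finite grammar of typed combinators, and it is a datatype up to observational equivalence. The types of the second kind are the inhabited output types of Farkh and Nour. We refute their conjecture that the normal terms of an output type can always be typed without quantifier elimination.
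\end{abstract}

\section{Introduction}

System F has no primitive data. Following B\"ohm and Berarducci \cite{BB}, a first-order term algebra is represented by a type whose closed normal terms copy the elements of the algebra. One can then program with these terms as with numbers, and Girard's theorem \cite{GLT} tells which functions are obtained. All these types are {\em positive}: their quantifiers occur at positive positions only.

After giving a decision method for the inhabitation of positive types, Dowek and Jiang asked whether all of them could be regarded as datatypes \cite{bracket}. In \cite{enum}, they described the normal terms of such a type by a grammar of {\em schemes}, together with an external algorithm expanding each scheme into terms. In simply typed lambda-calculus such a detour is needed, because most types are not generated by finitely many combinators \cite{Joly,Zaionc}. For some particular types more is known. Atkey identified the type of higher-order abstract syntax with de Bruijn terms, in a Kripke parametric model \cite{Atkey}. Pistone and Tranchini gave sufficient conditions for a type to be isomorphic, under equations that follow from parametricity, to one built with sums, products and fixed points \cite{PT}.

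For types with arbitrary quantifiers, Farkh and Nour \cite{FN} proposed two definitions. A type is an {\em input type} if its normal terms can be typed without the elimination rule of $\fa$. It is an {\em output type} if none of its normal terms can mention a variable of a foreign type. They proved that positive types are input types and that input types are output types. They conjectured that output types are input types, and proved special cases of this (see also \cite{Nour}, and \cite{Pistone} for the realizability semantics of positive types). These conditions restrict the form of the terms. They do not say that the terms can be compared, counted or rebuilt by programs of System F.

In this paper, we determine which inhabited closed types have this stronger property, with no restriction on their quantifiers. Terms are pure $\la$-terms modulo $\beta\eta$, and bijections are understood on closed terms. We prove that a closed inhabited type is in definable bijection with the natural numbers, or with a finite set, exactly when it has B\"ohm's separation property: distinct inhabitants are observationally distinct (Theorem \ref{main}). Girard's theorem then extends to all these types. They include the inhabited positive types, and also types whose terms do eliminate quantifiers.

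First, we single out the {\em tame} terms of a type, those in which an instantiated variable never becomes a goal or the target of a head variable. We show that they are generated by a finite grammar of typed combinators. The finiteness comes from the bracketed contexts of \cite{bracket}, and we use the reading of a bracket as an existential quantifier mentioned there. Where the calculus of \cite{bracket} merges two identical brackets, we keep both in a stream, and we move through the resulting tree as with Huet's zipper \cite{Huet}.

Then, we prove that a closed type is an output type exactly when all its inhabitants are tame, and that every other closed type contains a copy of all closed types (Theorem \ref{dichotomy}). This gives a correct form of the conjecture of Farkh and Nour, which is false as stated (Proposition \ref{counter}).

Finally, we show that a single program reads everything that can be observed of the terms of an output type. Hence every inhabited output type is a datatype up to observational equivalence (Theorem \ref{obs}). This program is not computed from the type: it depends on finitely many choices that involve inhabitation, which is undecidable.

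\section{Datatypes and tame terms}

\subsection{Datatypes}

We use System F in Curry's style, and write $t \equiv u$ for $\beta\eta$-conversion. We take its standard properties for granted \cite{GLT,Krivine}. In particular, a typed term is convertible to the erasure of a $\beta$-normal $\eta$-long Church-style term of the same type. The {\em inhabitants} of a type are its closed terms modulo $\equiv$.

For $k$ finite, $\Nat_k = \fa X (X \ra \dots \ra X \ra X)$ has $k$ premises. We let $\bot = \Nat_0$, $\Bool = \Nat_2$ and $\Nat_\omega = \Nat = \fa X (X \ra (X \ra X) \ra X)$, and we identify a number with its numeral. Primitive recursive functions are representable, and so is definition by cases at every type. Products and existential types have their usual encodings
$$A_1 \times \dots \times A_n = \fa Z ((A_1 \ra \dots \ra A_n \ra Z) \ra Z), \qquad \exists \vec Y A = \fa Z (\fa \vec Y (A \ra Z) \ra Z).$$
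We write $\tup{t_1,\dots,t_n}$ for $\la z\,(z~t_1 \dots t_n)$ and $t.i$ for the projections. An existential type is introduced by $\tup{t}$. We fix a usual G\"odel numbering $\#t$ of terms, and an injective primitive recursive coding of finite sequences such that $[a_0,\dots,a_r] > a_0 + \dots + a_r$.

\begin{definition}[Separated types and datatypes]
Let $A$ be a closed type. Two closed terms $t, u$ of type $A$ are {\em observationally equivalent}, written $t \approx u$, if $(c~t) \equiv (c~u)$ for every closed $c : A \ra \Bool$. The type $A$ is {\em separated} if $t \approx u$ implies $t \equiv u$.

The type $A$ is a {\em datatype} if there are $\kappa \leq \omega$ and closed terms $F : A \ra \Nat_\kappa$ and $F' : \Nat_\kappa \ra A$ such that $F~(F'~n) \equiv n$ and $F'~(F~t) \equiv t$ for all closed $n : \Nat_\kappa$ and $t : A$. It is a {\em datatype up to observation} if the same holds with $F'~(F~t) \approx t$.
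\end{definition}

\begin{definition}[Output types and universal types]
Let $O$ be a type variable. A closed type $A$ is an {\em output type} \cite{FN} if $\alpha$ is free in no $\beta$-normal term $t$ such that $\alpha : O \vdash t : A$. It is {\em universal} if for every closed type $B$ there is a closed $\Phi : B \ra A$ such that, for closed $u, u' : B$, $(\Phi~u) \equiv (\Phi~u')$ implies $u \equiv u'$.
\end{definition}

\subsection{Blocks and context trees}

From now on, $A$ is a closed type whose bound variables are all distinct. When $Y$ is not free in $C$, the types $C \ra \fa Y B$ and $\fa Y (C \ra B)$ can be exchanged anywhere in a type, by coercions convertible to $\la x\,x$. This affects none of the notions above. So we assume that no quantifier stands immediately to the right of an arrow. Then $A$ is a type $B$ of the following form, where the $C_i$ and the $B_j$ are decomposed in turn:
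$$B = \fa \vec Y (C_1 \ra \dots \ra C_n \ra G), \qquad C = \fa \vec X (B_1 \ra \dots \ra B_k \ra H).$$
The $C_i$ are the {\em premises} of $B$ and the variable $G$ is its {\em goal}. The $B_j$ are the {\em arguments} of $C$ and the variable $H$ is its {\em target}. The variables of the lists $\vec Y$ are called {\em plain} and those of the lists $\vec X$ {\em opaque}. The type $A$ is {\em positive} if it has no opaque variable.

\begin{definition}[Blocks]
A premise is {\em tame} if its target and the goals of its arguments are plain. The {\em blocks} of $A$ form a finite tree of occurrences of subtypes. Its root $r$ is $A$, and the children of a block are the arguments of its tame premises.
\end{definition}

We write a block $b$ as $B_b = \fa Y_b (C_{b,1} \ra \dots \ra C_{b,n} \ra G_b)$. Its goal is plain. We let $X_b$ be the list of variables bound in front of the premise of which $b$ is an argument, with $X_r$ empty. We let $V_b$ be the concatenation of the lists $Y_a$, for $a$ on the branch from $r$ to $b$. In all trees, a node counts among its own ancestors and descendants.

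\begin{definition}[Context trees]
A {\em context tree} $T$ is a finite tree whose nodes, called {\em frames}, are labeled with blocks. The label $|f|$ of the root is $r$, and the label of a child of $f$ is a child of $|f|$. Each frame $f$ has its own copies $X_f$, $Y_f$ of the lists $X_{|f|}$, $Y_{|f|}$, and its own list $x_f$ of term variables $x_{f,i}$, one for each premise of $|f|$.

The renaming $\theta_f$ sends $X_{|h|}, Y_{|h|}$ to $X_h, Y_h$ for every ancestor $h$ of $f$. The context $\Gamma_T$ consists of the declarations $x_{f,i} : \theta_f C_{|f|,i}$. For $P$ in $V_{|f|}$, the {\em owner} of $P$ at $f$ is the ancestor $h$ of $f$ such that $P$ is in $Y_{|h|}$.
\end{definition}

\subsection{Tame terms}

\begin{definition}[Tame terms]
Let $f$ be a frame of $T$ and $P$ be in $V_{|f|}$. The {\em tame terms of $(T,f,P)$} are defined inductively as the terms
$$x_{g,i}~(\la x_{g_1}\,t_1) \dots (\la x_{g_k}\,t_k)$$
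where
\begin{itemize}
\item $g$ is a descendant of the owner of $P$ at $f$,
\item $C_{|g|,i}$ is a tame premise, with target $P$ and arguments $c_1, \dots, c_k$,
\item $t_j$ is a tame term of $(T + g_j, g_j, G_{c_j})$, where $T + g_j$ is $T$ with a new child $g_j$ of $g$, labeled $c_j$.
\end{itemize}
A {\em closed tame term} has the form $\la x_f\,t$, where $t$ is a tame term of $(T,f,G_r)$ and $T$ is reduced to its root $f$. The {\em size} $|t|$ is the number of occurrences of variables in $t$, binders excluded.
\end{definition}

The conditions on $g$ and on the target $H$ say exactly that $\theta_g H = \theta_f P$. Hence a tame term of $(T,f,P)$ has type $\theta_f P$ in $\Gamma_T$: instantiate the quantifiers of the head variable with fresh variables, and use these as $X_{g_j}$ for every $j$. In particular, closed tame terms have type $A$.

Two convertible closed tame terms are equal up to the names of bound variables. Indeed, they start with the same number of abstractions, so their bodies have the same head variable and convertible arguments, to which the same remark applies.

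\begin{example}
The type $R = \fa Z ((\fa Y ((Y \ra Z) \ra Y \ra Z) \ra Z) \ra Z)$, taken from \cite{enum}, has two blocks: $r$ and $c = \fa Y ((Y \ra Z) \ra Y \ra Z)$. The term
$$\la a\,(a~\la u_1 \la v_1\,(a~\la u_2 \la v_2\,(u_1~v_1)))$$
is tame. In its innermost context tree, the root has two children labeled $c$. The term $(u_1~v_2)$ is not allowed there, because $v_2$ does not belong to a descendant of the owner of $Y$ at the frame created for the argument of $u_1$, once $Y$ is read as the copy that occurs in the type of $u_1$.
\end{example}

\section{A grammar to enumerate tame terms}

A context tree has unboundedly many type variables, while a finite grammar has finitely many types. We therefore keep visible the variables of one branch, and hide the others under existential quantifiers.

\begin{definition}[Shapes]
A {\em shape} of a block $b$ is a set of shapes of children of $b$, tagged with $b$. The empty one is written $\varnothing_b$. By induction from the leaves, there are finitely many shapes. To a shape $s$ of $b$ we associate the type
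$$F_s = \widehat C_{b,1} \times \dots \times \widehat C_{b,n} \times \prod_{s' \in s} (\Nat \ra \exists Y_{c(s')} F_{s'})$$
where $c(s')$ is the block of $s'$, and $\widehat C$ is $C$ with its free opaque variables replaced by $\bot$. The free variables of $F_s$ are in $V_b$. The components of $e : F_s$ are written $e.i$ and $e.s'$.
\end{definition}

Let ${\sf const}(a) = \la n\,a$, and let ${\sf cons}(a,l)$ be the term that maps $0$ to $a$ and $n+1$ to $(l~n)$. For $e : F_s$ and $e' : F_{s'}$, where $s'$ is a shape of a child of the block of $s$, let ${\sf add}(e,e') : F_{s \cup \{s'\}}$ be the following tuple. Its component $s'$ is ${\sf cons}(\tup{e'}, e.s')$ if $s' \in s$, and ${\sf const}(\tup{e'})$ otherwise. Its other components are those of $e$.

\begin{definition}[The grammar]
The non-terminals are $A$, $\Nat$ and the symbols $[s_0,\dots,s_m;P]$, where $s_0,\dots,s_m$ are shapes of the blocks of a branch $r = b_0,\dots,b_m$ and $P$ is in $V_{b_m}$. Such a symbol stands for the closed type
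$$\fa V_{b_m} (F_{s_0} \ra \dots \ra F_{s_m} \ra P).$$
Write $\vec s$ for $s_0,\dots,s_m$ and $\vec e$ for $e_0 \dots e_m$. The rules are $\Nat \longrightarrow 0$, $\Nat \longrightarrow ({\sf succ}~\Nat)$ and the following.
\begin{itemize}
\item {\em Start.} $A \longrightarrow (\la z \la \vec x\,(z~\tup{\vec x}))~[\varnothing_r; G_r]$.
\item {\em Close}, if $m \geq 1$ and $P$ is in $V_{b_{m-1}}$.
$$[\vec s;P] \longrightarrow (\la z \la \vec e\,(z~e_0 \dots e_{m-2}~{\sf add}(e_{m-1},e_m)))~[s_0,\dots,s_{m-2},s_{m-1} \cup \{s_m\};P]$$
\item {\em Open}, for each $s' \in s_m$.
$$[\vec s;P] \longrightarrow (\la n \la z \la \vec e\,(e_m.s'~n~(z~\vec e\,)))~\Nat~[\vec s,s';P]$$
\item {\em Use}, for each tame premise $C_{b_m,i}$ with target $P$ and arguments $c_1,\dots,c_k$.
$$[\vec s;P] \longrightarrow (\la z_1 \dots \la z_k \la \vec e\,(e_m.i~u_1 \dots u_k))~[\vec s,\varnothing_{c_1};G_{c_1}] \dots [\vec s,\varnothing_{c_k};G_{c_k}]$$
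where $u_j = \la \vec x\,(z_j~\vec e~\tup{\vec x})$.
\end{itemize}
In {\em Start} and {\em Use}, the list $\vec x$ has one variable for each premise of the block being entered.
\end{definition}

Each rule is well typed. In {\em Close}, the variables $Y_{b_m}$ are the witnesses of the existential type, and they occur neither in $P$ nor in $F_{s_0},\dots,F_{s_{m-1}}$. In {\em Open}, the term $(z~\vec e\,)$ has type $\fa Y_{c(s')} (F_{s'} \ra P)$. In {\em Use}, the quantifiers of $e_m.i$ are instantiated with $\bot$. Thus a term generated by a non-terminal is a closed term of the corresponding type. We identify it with its derivation.

\begin{example}
For the type $R$, the block $c$ has one shape and the block $r$ has two. The type of the non-empty one is $C_{r,1} \times (\Nat \ra \exists Y ((Y \ra Z) \times Y))$. Its second component corresponds to the bracket $[Y \ra Z, Y]_Y$ of \cite{enum}, but it remembers all the copies of this bracket.
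\end{example}

We now describe the values taken by the variables $e_i$.

\begin{definition}[Records and stacks]
Let $T$ be a context tree. A {\em record} for a frame $f$ is a pair $\rho = (f,L)$, where $L$ is a finite list of records for children of $f$. Omissions and repetitions are allowed. Its shape is the set of the shapes of the elements of $L$, tagged with $|f|$.

The term $\enc{\rho}$ is the tuple whose component $i$ is $x_{f,i}$ and whose component $s'$ is
$${\sf cons}(\tup{\enc{\rho^0}}, \dots {\sf cons}(\tup{\enc{\rho^{p-1}}}, {\sf const}(\tup{\enc{\rho^p}})) \dots)$$
where $\rho^0,\dots,\rho^p$ are the elements of $L$ of shape $s'$, in order.

A {\em stack} for $(T,f)$ is a sequence $\Sigma = \rho_0,\dots,\rho_m$ of records for the frames $f_0,\dots,f_m$ of the branch leading to $f$. We write $\enc{\Sigma}$ for the sequence of the $\enc{\rho_i}$, and ${\rm sh}(\Sigma)$ for the sequence of their shapes.

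A record $(f,L)$ is {\em complete} if $L$ contains a complete record for every child of $f$. A stack is {\em complete} if $\rho_m$ is complete and, for $i < m$, the list of $\rho_i$ contains a complete record for every child of $f_i$ other than $f_{i+1}$.
\end{definition}

Every pair $(T,f)$ has a complete stack. Let $\gamma$ be the combinator of a rule for $[{\rm sh}(\Sigma);P]$. Unfolding the definitions gives the following three equations.
\begin{itemize}
\item {\em Close.} $\gamma~z~\enc{\Sigma} \equiv z~\enc{\Sigma'}$, where $\Sigma'$ is obtained by removing $\rho_m$ and putting it in front of the list of $\rho_{m-1}$.
\item {\em Open.} $\gamma~n~z~\enc{\Sigma} \equiv z~\enc{\Sigma'}$, where $\Sigma' = \Sigma, \rho^{\min(n,p)}$ and $\rho^0,\dots,\rho^p$ are the records of shape $s'$ in the list of $\rho_m$. The record opened also stays in that list.
\item {\em Use.} $\gamma~z_1 \dots z_k~\enc{\Sigma} \equiv x_{f,i}~(\la x_{g_1} (z_1~\enc{\Sigma_1})) \dots (\la x_{g_k} (z_k~\enc{\Sigma_k}))$, where $g_j$ is a new child of $f$ labeled $c_j$, and $\Sigma_j$ is $\Sigma$ followed by the record for $g_j$ with an empty list.
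\end{itemize}
In each case, the shapes of the new stacks are those in the right-hand side of the rule.

\begin{proposition}[Soundness]\label{sound}
Let $\Sigma$ be a stack for $(T,f)$ and $w$ be generated by $[{\rm sh}(\Sigma);P]$. Then $(w~\enc{\Sigma})$ is convertible to a tame term of $(T,f,P)$. The size of this term is the number of rules {\em Use} in $w$, and it is a primitive recursive function of $w$ and $\Sigma$.
\end{proposition}

\begin{proof}
By induction on $w$, with the three equations. The rules {\em Close} and {\em Open} do not change the owner of $P$, so they do not change the set of tame terms. In the rule {\em Use}, $f$ is a descendant of this owner. The computation is a recursion on $w$ in which each step at most doubles the size of the stack, up to a constant. Hence it is primitive recursive.
\end{proof}

\begin{proposition}[Completeness]\label{complete}
Let $\Sigma$ be a complete stack for $(T,f)$ and $t$ be a tame term of $(T,f,P)$. Then $t \equiv (w~\enc{\Sigma})$ for some $w$ generated by $[{\rm sh}(\Sigma);P]$.

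Let $d$ be the height of the tree of blocks, and let all the lists occurring in $\Sigma$ have length at most $l$. Then $w$ can be chosen with at most $(2d+1)|t|$ rules {\em Close}, {\em Open} and {\em Use}, and with numerals at most $l + d|t|$.
\end{proposition}

\begin{proof}
By induction on $t$. Let $x_{g,i}$ be its head variable and $h$ be the last common ancestor of $f$ and $g$. Both $f$ and $g$ are descendants of the owner of $P$, so $h$ is one too. We can therefore apply {\em Close} until the stack ends at $h$. Each step inserts a complete record for the only child that could lack one, so the stack remains complete.

Then we go down to $g$ with {\em Open}. At each step the last record is complete, so its list contains a complete record for the next frame. We choose $s'$ and $n$ that select this record, and the stack remains complete.

Finally we apply {\em Use}. The stack $\Sigma_j$ is complete for $(T + g_j, g_j)$, since the subtrees hanging off its branch are unchanged and $g_j$ has no child. The induction hypothesis applies to the arguments of $t$.

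We have used at most $2d+1$ rules for the head variable. Only {\em Close} lengthens a list, and by one element. The bounds follow.
\end{proof}

\begin{proposition}\label{small}
There is a number $M$, depending on $A$ only, such that if $(T,f,P)$ has a tame term then it has one of size at most $M$.
\end{proposition}

\begin{proof}
Choose one generated term for each non-terminal that has some, and let $M$ bound their numbers of rules. Let $\Sigma$ be a complete stack for $(T,f)$. By Proposition \ref{complete}, $[{\rm sh}(\Sigma);P]$ generates a term. Apply Proposition \ref{sound} to the chosen one.
\end{proof}

\begin{theorem}\label{eval}
Modulo $\equiv$, the terms generated by the non-terminal $A$ are the closed tame terms. If there is at least one, then there is a closed term ${\sf eval} : \Nat \ra A$ such that $({\sf eval}~\#t) \equiv t$ for every closed tame term $t$.
\end{theorem}

\begin{proof}
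The first claim follows from Propositions \ref{sound} and \ref{complete}, applied to the stack formed by the root with an empty list.

Let $K_1 = A, K_2, \dots, K_p$ be the non-terminals that generate a term, and let $d_j$ be generated by $K_j$. Code derivations by numbers in a primitive recursive way, so that the code of a derivation is at least its height. Let $W = \prod_j (\Nat \ra K_j)$. By cases, define a closed term $\Psi : W \ra W$ as follows. Suppose that $n$ codes a derivation from $K_j$ whose first rule is $K_j \longrightarrow \gamma~K_{j_1} \dots K_{j_k}$ and whose subderivations have codes $n_1,\dots,n_k$. Then
$$(\Psi~v).j~n \equiv \gamma~(v.j_1~n_1) \dots (v.j_k~n_k).$$
For the other values of $n$, the result is $d_j$. Let $v_0 = \tup{\la n\,d_1,\dots,\la n\,d_p}$. By induction on $h$, if $n$ codes a derivation $w$ from $K_j$ of height at most $h$, then $(\Psi^h~v_0).j~n \equiv w$. Thus $E = \la n\,((n~v_0~\Psi).1~n)$ has type $\Nat \ra A$ and maps the code of $w$ to $w$.

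Given $\#t$, Proposition \ref{complete} bounds the code of some $w \equiv t$, and Proposition \ref{sound} allows us to recognize such a code. So a bounded search finds one, and this search is primitive recursive. Compose it with $E$.
\end{proof}

\section{Output types}

We now show that a term that is not tame leaves room for foreign data. The type $S^\circ$ below is that used by Farkh and Nour \cite{FN}. They apply coercions to the given term, and $\alpha$ may then vanish during normalization. We rebuild the term instead, along a branch leading to a first head variable whose premise is not tame.

\begin{proposition}\label{slot}
If some closed term of type $A$ is not convertible to a tame term, then $A$ is neither a positive type nor an output type.
\end{proposition}

\begin{proof}
We work with Church-style terms. For a type $S$, let $S^\circ = O \ra (S \times O)$. In the context $\alpha : O$, the types $S$ and $S^\circ$ imply each other. Let $\tau$ be a substitution of types for opaque variables, and define $\tau^\circ$ by $\tau^\circ X = (\tau X)^\circ$. By induction on a type $D$, the types $\tau D$ and $\tau^\circ D$ imply each other in this context. We prove the following claim by induction on $t$.

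{\em Let $t$ be a long normal term of type $\theta_f P$ in $\tau \Gamma_T$, whose erasure is not a tame term of $(T,f,P)$. Then $A$ has an opaque variable, and there is a term of type $\theta_f P$ in $\alpha : O, \tau^\circ \Gamma_T$ whose normal form contains $\alpha$.}

Let $x = x_{g,i}$ be the head variable of $t$, and let $\theta_g C_{|g|,i} = \fa \vec X (B_1 \ra \dots \ra B_k \ra H)$. Then $t = x~\vec S~u_1 \dots u_k~\vec v$, where the further arguments $\vec v$ can be present only if $H$ is opaque. Extend $\tau$ by sending $\vec X$ to $\vec S$. As $u_j$ has type $\tau B_j$, there is a term $u_j^\circ$ of type $\tau^\circ B_j$ in the new context. Let $t^\circ = x~\vec S^\circ~u_1^\circ \dots u_k^\circ$, which has type $\tau^\circ H$.
\begin{itemize}
\item Suppose $H$ is opaque, and let $S = \tau H$. The term $\la z\,(z~\vec v\,)$ has type $S \ra \theta_f P$ in $\tau \Gamma_T$. So some term $v^\circ$ has this type in the new context. Take $t^\circ~\alpha~(\theta_f P)~(\la z \la o\,(v^\circ~z))$. Its head is the variable $x$, and $\alpha$ is one of its arguments.

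\item Suppose $H$ is plain, so that $H = \theta_f P$, and the goal of some $B_j$ is opaque. In $t^\circ$, replace $u_j^\circ$ by
$$\Lambda \vec Y \la \vec y\, \la o\,\tup{(u_j^\circ~\vec Y~\vec y~o).1, \alpha}$$
where $\vec Y$ and $\vec y$ correspond to the quantifiers and premises of $B_j$. This term has the same type, and its normal form contains $\alpha$.

\item Otherwise the premise is tame and $H = \theta_f P$. The goals of the $B_j$ are not changed by $\tau$. So $u_j = \Lambda Y_{g_j} \la x_{g_j}\,t_j$, where $t_j$ is long normal of type $\theta_{g_j} G_{c_j}$ in $\tau \Gamma_{T + g_j}$. The erasure of some $t_j$ is not tame. The induction hypothesis gives a term $t'_j$, and we replace $u_j^\circ$ by $\Lambda Y_{g_j} \la x_{g_j}\,t'_j$ in $t^\circ$.
\end{itemize}
In the last two cases, the head of the term is again a variable, so the normal form of each argument survives. This proves the claim. Apply it to the body of the long normal form of the given closed term.
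\end{proof}

\begin{theorem}\label{dichotomy}
For a closed type $A$, the following are equivalent.
\begin{enumerate}
\item $A$ is an output type.
\item Every closed term of type $A$ is convertible to a tame term.
\item $A$ has the same inhabitants as some closed positive type.
\item $A$ is not universal.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{slot} shows that 1 implies 2.

Assume 2. Let $A'$ be obtained from $A$ by erasing the quantifiers on opaque variables and replacing these variables by $O$. The type $\fa O A'$ is positive, and every closed tame term of $A$ has this type. Conversely, the erased quantifiers were at negative positions. Instantiating them with $\bot$ gives a coercion from $A'[\bot/O]$ to $A$ convertible to $\la x\,x$. Hence 3 holds.

Assume that 1 fails, and let $t$ be a witness. As $\alpha$ has a variable type, it is never applied in $t$, nor in the $\beta\eta$-normal form $t_0$ of $t$. So, for $u$ closed and $\beta\eta$-normal, $t_0[u/\alpha]$ is $\beta\eta$-normal, and it determines $u$. The term $\la \alpha\,t$ has type $B \ra A$ for every $B$. Thus $A$ is universal, and 4 fails. Moreover, taking $u = \la z_1 \dots \la z_n\,z_1$, we get normal forms of inhabitants of $A$ with arbitrarily many consecutive abstractions. The inhabitants of a positive type are tame by Proposition \ref{slot}, so their normal forms have boundedly many. Hence 3 fails too.

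It remains to show that 1 implies 4. Let $\Phi : (\exists Y\,Y) \ra A$ be closed. The term $(\Phi~\tup{\alpha})$ has type $A$ in the context $\alpha : O$, so its normal form does not contain $\alpha$. Hence $(\Phi~\tup{{\sf true}}) \equiv (\Phi~\tup{{\sf false}})$.
\end{proof}

Recall that a closed type is an {\em input type} if all its closed normal terms can be given this type without the elimination rule of $\fa$. The conjecture of \cite{FN} states that every output type is an input type, vacuous quantifiers being excluded. Theorem \ref{dichotomy} shows that the instances chosen in this rule are irrelevant for an output type. But the rule itself may be needed.

\begin{proposition}\label{counter}
The type
$$S = \fa Y \fa Z\,((\fa X (((Z \ra X) \ra Y) \ra Y)) \ra Y \ra Y)$$
has no vacuous quantifier. It is an output type and it is not an input type.
\end{proposition}

\begin{proof}
Both premises of the root are tame. The only other block is $(Z \ra X) \ra Y$, and its premise $Z \ra X$ is not tame. Suppose a long normal term of type $S$ is not tame, and consider an outermost use of this premise. Its argument proves $Z$ from the two premises of the root and from hypotheses of the form $Z \ra D$. This is impossible: in the two-valued semantics, all these hypotheses are true when $Y$ is true and $Z$ is false. By Theorem \ref{dichotomy}, $S$ is an output type.

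The normal term $\la x \la y\,(x~\la h\,y)$ has type $S$. In it, the variable $x$ has a quantified type and is applied. So every typing uses the elimination rule.
\end{proof}

\section{Observing tame terms}

A program that examines a term of type $A$ has to supply the hypotheses of each subterm it enters. When there are opaque variables, it may be unable to do so. It chooses the types of the plain variables, but has no control over the opaque ones.

\begin{definition}[Satisfiable trees]
A substitution $\sigma$ of types for the type variables of a context tree $T$ is {\em admissible} if, for every frame $h$, it maps $X_h$ to distinct variables that are not free in the images of the variables of the proper ancestors of $h$. It {\em satisfies} $T$ if, in addition, every type of $\sigma \Gamma_T$ is inhabited. The tree $T$ is {\em satisfiable} if such a $\sigma$ exists.
\end{definition}

\begin{definition}[Visible positions]
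Let $t$ be a closed tame term. Its {\em positions} $\pi$ are sequences of numbers, each with a subterm $t_\pi$ and a context tree $T_\pi$. At the empty position $\varepsilon$, they are the body of $t$ and the tree reduced to its root. If $t_\pi = x_{g,i}~(\la x_{g_1}\,t_1) \dots (\la x_{g_k}\,t_k)$, then $t_{\pi j} = t_j$ and $T_{\pi j} = T_\pi + g_j$.

The position $\pi$ is {\em visible} if $T_\pi$ is satisfiable. A closed tame term $t'$ {\em agrees with} $t$ if every visible position of $t$ is a position of $t'$, with the same context tree and the same head variable.
\end{definition}

Here variables are identified by their {\em level}: the term variables of $T_\pi$ are numbered $0, 1, \dots$ in the order in which they are bound. Notice that a prefix of a visible position is visible.

\subsection{Invisible positions are not observed}

We use Reynolds' relational interpretation \cite{Reynolds}, with a provability condition in the manner of Kleene's slash. An {\em interpretation} $I$ assigns to each type variable $X$ a type $\sigma X$ and a binary relation on closed pure $\la$-terms. This relation must be closed under $\equiv$, and empty if $\sigma X$ is not inhabited. We extend it to a relation $\sem{D}_I$ for every type $D$. It is empty if $\sigma D$ is not inhabited. Otherwise:
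\begin{itemize}
\item $(u,u') \in \sem{D \ra D'}_I$ if $(u~v, u'~v') \in \sem{D'}_I$ for all $(v,v') \in \sem{D}_I$;
\item $(u,u') \in \sem{\fa X D}_I$ if $(u,u') \in \sem{D}_J$ for every interpretation $J$ that differs from $I$ at most at $X$.
\end{itemize}

The abstraction theorem holds: if $\Gamma \vdash u : D$, then substituting related terms for the variables of $\Gamma$ in two copies of $u$ gives terms related in $\sem{D}_I$. The proof is the usual induction on the derivation. The inhabitation conditions are met because the existence of related terms makes all the types of $\sigma \Gamma$ inhabited, and then $\sigma D$ is inhabited too.

Consequently, {\em two closed terms $t, t'$ of type $A$ related in $\sem{A}$ are observationally equivalent}. Indeed, for $c : A \ra \Bool$, the terms $(c~t)$ and $(c~t')$ are related in $\sem{\Bool}$. Interpreting the variable of $\Bool$ by the type $\Bool$ and the relation $\equiv$ shows that they are the same boolean.

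\begin{proposition}\label{invisible}
If $t'$ agrees with $t$, then $t \approx t'$.
\end{proposition}

\begin{proof}
Let $\pi$ be a position of both terms, with the same context tree $T$ and last created frame $f$. Let $I$ be an interpretation whose substitution $\sigma$ is admissible for $T$. Let $\vec v$ and $\vec v\,'$ be closed terms related at the types of $\Gamma_T$. We prove, by induction on $t_\pi$, that $t_\pi[\vec v\,]$ and $t'_\pi[\vec v\,']$ are related in $\sem{\theta_f G_{|f|}}_I$.

Since related terms exist, $\sigma$ satisfies $T$. So $\pi$ is visible, and $t_\pi$ and $t'_\pi$ have the same head variable $x_{g,i}$. Interpret the variables bound in front of its type by new variables, not free in the image under $\sigma$ of the variables of $T$, with empty relations. The target is plain, so its interpretation is unchanged. It is thus enough to relate the $j$-th arguments at the type $\theta_{g_j} B_{c_j}$, where $X_{g_j}$ is interpreted in this way.

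The image of this type under the substitution is inhabited, because the $j$-th argument has this type in $\Gamma_T$ and $\sigma$ satisfies $T$. Inhabitation is preserved by instantiation and by application to inhabitants. So it remains to choose an interpretation of $Y_{g_j}$ and related terms for $x_{g_j}$, and to relate the bodies. The extended substitution is admissible for $T + g_j$, and the induction hypothesis applies at $\pi j$.

Every substitution is admissible for the tree reduced to its root, and $A$ is inhabited by $t$. Hence the case $\pi = \varepsilon$ gives $(t,t') \in \sem{A}$.
\end{proof}

\subsection{Visible positions are observed by one program}

A {\em morphism} of context trees is a map on frames that preserves the root, the parent relation and the labels. The {\em shape} of a frame $f$ is the set of the shapes of its children, tagged with $|f|$. By induction, if the roots of two trees have the same shape, there is a morphism from each to the other. For each shape that is the shape of the root of some satisfiable tree, choose one such tree. We get finitely many satisfiable trees $U_1,\dots,U_p$, and every satisfiable tree has a morphism to one of them.

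The next definition adapts the inverse of evaluation of Berger and Schwichtenberg \cite{BS}. Each plain variable is interpreted by a pair. The first component provides the hypotheses and the second carries the information.

\begin{definition}[The term $Q$]
Let $U$ be one of the $U_e$, satisfied by $\sigma$. Let $\sigma' Y = \sigma Y \times (\Nat \ra \Nat)$ for the plain variables of $U$, and $\sigma' X = \sigma X$ for the opaque ones. As $\sigma' Y$ and $\sigma Y$ imply each other, there are closed terms $a_{f,i} : \sigma' \theta_f C_{|f|,i}$. By induction from the leaves of $U$, we define closed terms
$${\sf up}_{f,i} : \Nat \ra \sigma' \theta_f C_{|f|,i}, \qquad {\sf down}_f : \sigma' \theta_f B_{|f|} \ra \Nat \ra \Nat.$$
If $C_{|f|,i}$ is not tame, ${\sf up}_{f,i} = \la v\,a_{f,i}$. If it is tame, with arguments $c_1,\dots,c_k$, then
$${\sf up}_{f,i} = \la v \la u_1 \dots \la u_k\,\tup{(a_{f,i}~u_1 \dots u_k).1,\ \la l\,[v, ({\sf down}_g~u_{j(g)}~l)_g]}$$
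where $g$ ranges, in a fixed order, over the children of $f$ labeled with one of the $c_j$, and $|g| = c_{j(g)}$. If $|f|$ has $n$ premises, then
$${\sf down}_f = \la u \la l\,((u~({\sf up}_{f,1}~l) \dots ({\sf up}_{f,n}~(l+n-1))).2~(l+n)).$$
Let $Q_U = \la t\,({\sf down}_f~t~0)$, where $f$ is the root of $U$. Let $Q = \la t\,[Q_{U_1}~t, \dots, Q_{U_p}~t]$, of type $A \ra \Nat$.
\end{definition}

These terms are well typed. In ${\sf down}_f$, the quantifiers of $u$ are instantiated with $\sigma' Y_f$, and the result is a pair because the goal is plain. In ${\sf up}_{f,i}$, the result is a pair because the target is plain, and the body must be typed for fresh variables $\vec X$. By admissibility, renaming $\sigma X_g$ to $\vec X$ in the type of ${\sf down}_g$ leaves the images of the variables of $f$ and its ancestors unchanged. This gives ${\sf down}_g$ the required type.

\begin{proposition}\label{read}
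There is a primitive recursive function $q$ such that $(Q~t) \equiv q(t)$ for every closed tame term $t$. The term $t$ has at most $q(t)$ visible positions. If $q(t) = q(t')$, then $t'$ agrees with $t$.
\end{proposition}

\begin{proof}
Fix $U$. Let $\pi$ be a position of $t$, with head variable $x_{h,i}$ of level $v$, and let $\mu$ be a morphism from $T_\pi$ to $U$. Define, by induction on $t_\pi$,
$${\rm val}_t(\pi,\mu) = [v, ({\rm val}_t(\pi\,j(g), \mu + g))_g].$$
Here $g$ ranges over the same children of $\mu(h)$ as in ${\sf up}_{\mu(h),i}$, and $\mu + g$ extends $\mu$ by sending the new frame to $g$.

Let $t_\pi^\mu$ be obtained from $t_\pi$ by replacing each variable $x_{h',i'}$, of level $v'$, by $({\sf up}_{\mu(h'),i'}~v')$. Let $l$ be the number of term variables of $T_\pi$. We claim that $(t_\pi^\mu.2~l) \equiv {\rm val}_t(\pi,\mu)$. Unfolding ${\sf up}$ at the head gives $[v, ({\sf down}_g~u_{j(g)}~l)_g]$, where the $u_j$ are the arguments of $t_\pi^\mu$. Unfolding ${\sf down}_g$ then substitutes the terms ${\sf up}_{g,i'}$, with levels $l, l+1, \dots$, for the variables bound by $u_{j(g)}$. This gives the left-hand side of the claim for $(\pi\,j(g), \mu + g)$, and the claim follows by induction. In the same way, $(Q_U~t) \equiv {\rm val}_t(\varepsilon,\mu_0)$, where $\mu_0$ sends the root to the root. This defines $q$, which is primitive recursive.

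Let $\pi$ be visible, and choose a morphism $\mu$ from $T_\pi$ to some $U_e$. For each prefix $\pi'$ of $\pi$, let $\mu'$ be the restriction of $\mu$ to $T_{\pi'}$. All the pairs $(\pi',\mu')$ are met when computing ${\rm val}_t(\varepsilon,\mu_0)$ for $U_e$. As the code of a sequence exceeds the sum of its elements, the number of pairs met for all the $U_e$ is at most $q(t)$. This proves the second claim.

Suppose now $q(t) = q(t')$. By induction on $\pi'$, this prefix is a position of $t'$ with the same context tree, and ${\rm val}_t(\pi',\mu') = {\rm val}_{t'}(\pi',\mu')$. Indeed, the first elements of these two sequences show that the head variables are the same. The elements indexed by the image under $\mu$ of the next frame give the equality at the next prefix. Hence $t'$ agrees with $t$.
\end{proof}

\begin{theorem}\label{kernel}
Let $A$ be an output type. For closed terms $t, t'$ of type $A$, we have $t \approx t'$ if and only if $(Q~t) \equiv (Q~t')$. In particular, observational equivalence is decidable at each output type.
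\end{theorem}

\begin{proof}
By Theorem \ref{dichotomy}, we may assume that $t$ and $t'$ are tame. One direction follows from Propositions \ref{read} and \ref{invisible}. For the other, use the program that compares $(Q~x)$ with the numeral $q(t)$.
\end{proof}

\section{The datatypes of System F}

\begin{theorem}\label{obs}
Every inhabited output type is a datatype up to observation.
\end{theorem}

\begin{proof}
Let $\cal R$ be the set of the numbers $q(t)$, for $t$ a closed tame term. It is not empty. Let $K$ bound the number of arguments of a premise, let $M$ be given by Proposition \ref{small}, and let $M' = 1 + (K+1)M$.

Let $t$ be a closed tame term. At each minimal invisible position, replace the subterm by a tame term of size at most $M$. There are at most $1 + K q(t)$ such positions. The result $t'$ agrees with $t$, so $q(t') = q(t)$ by Proposition \ref{invisible} and Theorem \ref{kernel}. Its size is at most $M'(q(t)+1)$. By bounded search, $\cal R$ is therefore primitive recursive, and there is a primitive recursive function $s$ mapping each $n \in {\cal R}$ to the G\"odel number of a closed tame term $t$ with $q(t) = n$.

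Let $\kappa$ be the cardinality of $\cal R$. The function ${\sf rank}(n)$, which counts the elements of $\cal R$ below $n$, is primitive recursive. We show that the increasing enumeration $\sf nth$ of $\cal R$ is primitive recursive too. This is clear if $\kappa$ is finite.

Suppose $\kappa = \omega$. The lengths of visible positions are then unbounded, since otherwise the terms $t'$ above would have bounded size. So, for every $n$, some closed tame term has a visible position $\pi$ of length $n$. Keep the head variables at the $n+1$ prefixes of $\pi$, and replace the bodies of all their other arguments by tame terms of size at most $M$. The trees along $\pi$ do not change. We get a term $t$ of size at most $M'(n+1)$ with at least $n+1$ visible positions, so that $q(t) > n$. Thus the least element of $\cal R$ above $n$ has a primitive recursive bound, and $\sf nth$ is primitive recursive.

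With the term $\sf eval$ of Theorem \ref{eval}, let
$$F = \la t\,({\sf rank}~(Q~t)), \qquad F' = \la n\,({\sf eval}~(s~({\sf nth}~n))).$$
When $\kappa$ is finite, compose these with the evident conversions between $\Nat$ and $\Nat_\kappa$. Then $F~(F'~n) \equiv n$. Moreover $Q~(F'~(F~t)) \equiv Q~t$, so that $F'~(F~t) \approx t$ by Theorem \ref{kernel}.
\end{proof}

\begin{theorem}\label{main}
A closed inhabited type is a datatype if and only if it is separated.
\end{theorem}

\begin{proof}
Let $A$ be a datatype and $t \approx u$. Equality is definable on $\Nat_\kappa$, so $(F~t) \equiv (F~u)$. Hence $t \equiv F'~(F~t) \equiv F'~(F~u) \equiv u$.

Conversely, let $A$ be separated. Suppose $\alpha : O \vdash t : A$, with $t$ normal and containing $\alpha$. Interpret $O$ by the type $\Bool$ and the full relation. By the abstraction theorem, $t[{\sf true}/\alpha]$ and $t[{\sf false}/\alpha]$ are related in $\sem{A}$, so they are observationally equivalent. They are not convertible, as seen in the proof of Theorem \ref{dichotomy}. This is a contradiction, so $A$ is an output type. Theorem \ref{obs} applies, and $\approx$ coincides with $\equiv$ on $A$.
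\end{proof}

Girard's theorem states that a function on numbers is represented in System F if and only if it is a provably total recursive function of second-order arithmetic \cite{GLT}. Let us code each inhabitant of a separated type by the G\"odel number of its unique tame representative.

\begin{corollary}
Let $A_1,\dots,A_n,B$ be closed, inhabited and separated. A function from tuples of inhabitants of $A_1,\dots,A_n$ to inhabitants of $B$ is defined by a closed term of type $A_1 \ra \dots \ra A_n \ra B$ if and only if the corresponding function on codes, extended by $0$, is a provably total recursive function of second-order arithmetic.
\end{corollary}

\begin{proof}
At a separated type, the term $\la t\,(s~(Q~t))$ maps each inhabitant to its code, and $\sf eval$ maps the code back to the inhabitant. The set of codes is primitive recursive. Compose with these terms and apply Girard's theorem.
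\end{proof}

\begin{corollary}
An inhabited output type whose context trees are all satisfiable is a datatype. In particular, every closed inhabited positive type is a datatype.
\end{corollary}

\begin{proof}
All positions are visible, so $q$ is injective by Proposition \ref{read}, and the type is separated. A positive type is an output type by Theorem \ref{dichotomy}. Its context trees are satisfied by sending every variable to $\Bool$, since every premise then has an inhabited target.
\end{proof}

\begin{example}
Consider the type $S$ of Proposition \ref{counter}. Its context trees are satisfied by sending $Y$ to $\Bool$, $Z$ to $\bot$ and the opaque variables to themselves. So $S$ is a datatype, with $\kappa = \omega$, although all its inhabitants but one need the elimination rule of $\fa$.
\end{example}

\begin{example}
Let $\Pi = \fa X \fa Y (((X \ra Y) \ra X) \ra X)$ be Peirce's law. It is true in the two-valued semantics, so $\Pi \ra \bot$ is not inhabited. It is forced nowhere in the Kripke model $(\mathbb{N},\leq)$, with quantifiers ranging over all upward closed sets, so $\Pi$ is not inhabited either. Thus $\Pi$ is separated and is not a datatype. The inhabitation hypothesis of Theorem \ref{main} cannot be dropped.

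The same model shows that $\Pi$ does not follow from $\Pi \ra \bot$ and a propositional variable. So the normal terms of type $(\Pi \ra \bot) \ra \Bool$ never use their first argument. This is an output type with two inhabitants. It has no satisfiable context tree, so these inhabitants are observationally equivalent. It is a datatype up to observation, and not a datatype.
\end{example}

\begin{example}
The converse of Theorem \ref{obs} fails. The type $\bot \ra \Bool$ is universal, because of the term $\la z\,(z~\alpha)$. Yet any two of its closed terms are related in $\sem{\bot \ra \Bool}$, so it is a datatype up to observation. In contrast, $\Nat \ra \Bool$ is not. It has infinitely many observational classes, and for every closed $F' : \Nat \ra \Nat \ra \Bool$ the term $\la n\,({\sf not}~(F'~n~n))$ is equivalent to no term $(F'~m)$.
\end{example}

\section*{Conclusion}

A negative quantifier in a closed type either contributes no inhabitant beyond those of a positive type, or makes the type universal. In the first case the inhabitants can be generated, and their observable part can be read, inside System F. For an inhabited type, being able to distinguish the terms one pair at a time is then enough to number all of them with a single program.

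Our results do not classify the universal types up to observational equivalence. The last example shows that some of them are datatypes in this weaker sense and that others are not. We leave their characterization open.

\begin{thebibliography}{99}

\bibitem{BB}
B\"ohm, C. and Berarducci, A. (1985) Automatic synthesis of typed $\Lambda$-programs on term algebras. Theoretical Computer Science, 39, 135-154.

\bibitem{GLT}
Girard, J.-Y., Lafont, Y., and Taylor, P. (1989) Proofs and Types. Cambridge University Press.

\bibitem{bracket}
Dowek, G. and Jiang, Y. (2006) Eigenvariables, bracketing and the decidability of positive minimal predicate logic. Theoretical Computer Science, 360, 193-208.

\bibitem{enum}
Dowek, G. and Jiang, Y. (2009) Enumerating proofs of positive formulae. The Computer Journal, 52(7), 799-807. arXiv:2305.01440.

\bibitem{Joly}
Joly, Th. (2001) The finitely generated types of the $\lambda$-calculus. TLCA 2001, LNCS 2044.

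\bibitem{Zaionc}
Zaionc, M. (2005) Probabilistic approach to the lambda definability for fourth order types. Electronic Notes in Theoretical Computer Science, 140, 41-54.

\bibitem{Atkey}
Atkey, R. (2009) Syntax for free: representing syntax with binding using parametricity. TLCA 2009, LNCS 5608.

\bibitem{PT}
Pistone, P. and Tranchini, L. (2021) The Yoneda reduction of polymorphic types. CSL 2021. arXiv:1907.03481.

\bibitem{FN}
Farkh, S. and Nour, K. (2001) Les types de donn\'ees syntaxiques du syst\`eme F. RAIRO Theoretical Informatics and Applications, 35(3). arXiv:0905.0754.

\bibitem{Nour}
Nour, K. (2001) Les I-types du syst\`eme F. RAIRO Theoretical Informatics and Applications, 35(3). arXiv:0905.0458.

\bibitem{Pistone}
Pistone, P. (2019) On completeness and parametricity in the realizability semantics of System F. Logical Methods in Computer Science, 15(4), 6:1-6:54.

\bibitem{Huet}
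Huet, G. (1997) The zipper. Journal of Functional Programming, 7(5), 549-554.

\bibitem{Krivine}
Krivine, J.-L. (1993) Lambda-calculus, Types and Models. Ellis Horwood.

\bibitem{Reynolds}
Reynolds, J.C. (1983) Types, abstraction and parametric polymorphism. Information Processing 83, North-Holland, 513-523.

\bibitem{BS}
Berger, U. and Schwichtenberg, H. (1991) An inverse of the evaluation functional for typed $\lambda$-calculus. LICS 1991, 203-211.

\end{thebibliography}

\end{document}
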